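# Bias-corrected p-values are minimax for every fixed design, up to a change of the sparsity level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing and selection of coefficients in a linear model with an arbitrary fixed design, a known noise level and at most $s$ non-zero coefficients. We construct bias-corrected linear p-values of Bühlmann's type. Under Gaussian errors, no test required to work at sparsity $s^{5/4}\operatorname{polylog}p$ has better worst-case power, apart from a vanishing term and the difference between one- and two-sided quantiles. For normalized designs satisfying the compatibility condition, sparsity of order $s\log p$ suffices, and the p-values come from convex programs. The bias bounds hold for all sub-Gaussian errors, and under this requirement the exponent $5/4$ cannot be lowered below $6/5$. For sub-Gaussian, possibly dependent errors we also find, for every design, the smallest coefficient detectable with familywise error control, up to absolute constants and a factor 2 in $s$.

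*Key words and phrases*: multiple hypothesis testing, stepdown procedure, variable selection, fixed design, bias correction, minimax power.

## 1. Introduction

When a regression has many more explanatory variables than observations, variables can be selected by testing each coefficient and correcting for multiplicity. We work with the model

$$Y=X\beta+\varepsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix with columns $X_1,\dots,X_p$ and $p\ge2$. Let $B_s$ be the set of vectors in $\mathbb R^p$ with at most $s$ non-zero coordinates. We assume $\beta\in B_s$ and write $I_0=\{j:\beta_j\ne0\}$.

The noise level $\sigma$ is known. In the *Gaussian model*, $\varepsilon=\sigma G$ with $G\sim N(0,\mathbf I_n)$. In the *non-Gaussian model* we only assume $\varepsilon\in SG(\sigma)$, that is,

$$\mathbb E\exp(u'\varepsilon)\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^n .$$

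Here $\|\cdot\|$ is the Euclidean norm, and the errors may be dependent.

To test $H_j:\beta_j=0$, take a vector $w_j\in\mathbb R^n$ and an initial estimator $\tilde\beta$, and set $T_j=\tilde\beta_j+w_j'(Y-X\tilde\beta)$. Then

$$T_j-\beta_j=w_j'\varepsilon+(e_j-X'w_j)'(\tilde\beta-\beta). \tag{2}$$

If $\Delta_j$ bounds the last term, the natural p-value is

$$\pi_j=2(1-\Phi(Z_j)),\qquad Z_j=\frac{(|T_j|-\Delta_j)_+}{\sigma\|w_j\|}, \tag{3}$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Bühlmann's corrected Ridge p-values [3] have this form when the penalty tends to zero. The debiased Lasso [13], [19], [22] is based on (2) with other vectors $w_j$.

A stepdown procedure with thresholds $\alpha_1\le\dots\le\alpha_p$ examines the p-values in increasing order and rejects as long as $\pi_{(i)}\le\alpha_i$. Let $\hat I$ be the set of rejected indices. Furmańczyk [12] gave sufficient conditions for consistency, $\mathbb P(\hat I=I_0)\to1$, with the Ridge p-values. These conditions restrict the design. We ask what the best p-values for a given design are, and whether anything is lost by insisting on the form (3).

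For a convex parameter set the answer is known: linear statistics are optimal or nearly so, and a modulus of continuity gives their performance [11], [1]. The set $B_s$ is not convex. General bounds for finite unions of convex sets [7] leave a gap of order $\sqrt{s\log p}$ in the size of the detectable coefficient. Sharper results concern the identity design [9], [21], random designs [5], [14], or regimes where the bias is negligible [13], [19].

Our main tool is that two sparse random vectors can imitate a dense shift of $\beta$. At the cost of a larger sparsity level, the problem then contains a convex one in which linear statistics are exactly optimal.

Section 2 treats the Gaussian model (Theorems 1–2, Corollaries 4–5) and the non-Gaussian model (Theorem 6). Section 3 shows that a polynomial change of sparsity cannot be avoided in Theorem 1. The proofs are in the Appendix.

## 2. Main results

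Throughout, $c,C>0$ are absolute constants, $z_\alpha=\Phi^{-1}(1-\alpha)$, $0<\delta\le1/2$ and

$$L=\lceil\log_2(p/\delta)\rceil .$$

### 2.1. Gaussian model

Our benchmark is the minimax power under Gaussian errors,

$$\operatorname{Pow}_j(a,\alpha,k)=\sup_\psi\ \inf\{\mathbb E_\beta\psi:\beta\in B_k,\ \beta_j=a\}.$$

The supremum is over all tests with $\mathbb E_\beta\psi\le\alpha$ whenever $\beta\in B_k$ and $\beta_j=0$. These tests may depend on $a$. We use the following property of a bias correction.

**(A)** For every $\beta\in B_s$ and $\varepsilon\in SG(\sigma)$, with probability at least $1-\delta$ we have $|(e_j-X'w_j)'(\tilde\beta-\beta)|\le\Delta_j$ for all $j$.

**Theorem 1.** *Let $X$ be any matrix, $1\le s\le p$ and $t>0$. There are an estimator $\tilde\beta$, vectors $w_j$ and numbers $\Delta_j\in[0,\infty]$ satisfying* (A) *such that, with*

$$a_j=\sigma t\|w_j\|+2\Delta_j,\qquad s^*=Cs^{5/4}L^{7/2},$$

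*the following hold in the Gaussian model for all $j$ and $\alpha\in(0,1)$.*

(i) *Let $\beta\in B_s$. If $\beta_j=0$, then $\mathbb P(\pi_j\le\alpha)\le\alpha+\delta$. If $|\beta_j|>a_j$, then*

$$\mathbb P(\pi_j\le\alpha)\ge\Phi(t-z_{\alpha/2})-\delta .$$

(ii) *For every finite $a$ with $0<a\le a_j$,*

$$\operatorname{Pow}_j(a,\alpha,s^*)\le\Phi(ta/a_j-z_\alpha)+\delta .$$

No constant factor is lost in $a_j$, and $z_{\alpha/2}-z_\alpha\to0$ at the small levels used in multiple testing. The price is that (i) concerns $B_s$ while (ii) concerns $B_{s^*}$. We make no claim that this $\tilde\beta$ can be computed quickly. For standard initial estimators the construction is explicit.

**Theorem 2.** *The conclusions of Theorem 1 also hold in the following two cases, with $w_j$ chosen to minimize $a_j$.*

(a) *Suppose $\|X_k\|\le\sqrt n$ for all $k$, and $\tilde\beta$ is any estimator with $\mathbb P(\|\tilde\beta-\beta\|_1\le\sigma\rho/\sqrt n)\ge1-\delta$ for some $\rho>0$, all $\beta\in B_s$ and all $\varepsilon\in SG(\sigma)$. Take*

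$$\Delta_j=\sigma\rho\,\|e_j-X'w_j\|_\infty/\sqrt n,\qquad s^*=C(\rho\sqrt L+L).$$

(b) *Suppose $X$ is arbitrary and $\tilde\beta$ minimizes $\|Y-Xb\|$ over $b\in B_s$. Take*

$$\Delta_j=\sup\{(e_j-X'w_j)'v:v\in B_{2s},\ \|Xv\|\le8\sigma\sqrt{sL}\},\qquad s^*=Cs^{3/2}L^{7/2}.$$

**Remark 3.** In case (a), suppose that the compatibility condition holds with a constant $\phi\in(0,1]$ for all supports of size at most $s$. By [4, Theorem 6.1], the Lasso with penalty $8\sigma\sqrt{L/n}$ admits $\rho=32s\sqrt L/\phi^2$. Hence $s^*=CsL/\phi^2$, and all the p-values are obtained from convex programs. The program for $w_j$ is of the kind used in [13] and [1]. What is new is its optimality among all tests in the sparse model, for each such design.

For errors in $SG(\sigma)$ we replace $\pi_j$ by $\bar\pi_j=\min(1,2e^{-Z_j^2/2})$.

**Corollary 4.** *Let $p\to\infty$, $\log s=o(\log p)$ and $k=\lceil p/2\rceil$. Suppose $p\alpha_k\to0$ and $\log\alpha_1\sim\log\alpha_k$, as for the Holm and Bonferroni procedures at any level tending to zero. Fix $\eta\in(0,1)$ and apply Theorem 1 with $\delta=1/p$ and $t=(1+\eta)\sqrt{2\log(2/\alpha_1)}$.*

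(i) *The stepdown procedure based on $\pi_j$ in the Gaussian model, or on $\bar\pi_j$ in the non-Gaussian model, satisfies*

$$\mathbb P\big(\{j:|\beta_j|>a_j\}\subset\hat I\subset I_0\big)\to1$$

*uniformly over $B_s$. It is therefore consistent if $|\beta_j|>a_j$ for all $j\in I_0$.*

(ii) *Use the same thresholds with any p-values that are valid on $B_{s^*}$ in the Gaussian model. If $a_j<\infty$, there are $\beta\in B_{s^*}$ with $\beta_j=(1-\eta)a_j$ for which $\mathbb P(j\in\hat I)\to0$.*

In (ii) the other non-zero coefficients may be small, as they may be in the definition of $\operatorname{Pow}_j$.

**Corollary 5.** *Let $X$ be any matrix with $\|X_k\|\le\sqrt n$ for all $k$, and let $s\ge CL$. For all but fewer than $2n$ indices $j$,*

$$\operatorname{Pow}_j(a,\alpha,s)\le\alpha+\delta\quad\text{whenever }0<a\le\frac{c\,\sigma s}{n\sqrt L}.$$

Thus, if $p\gg n$ and $s\gg\sqrt{n\log p}$, no normalized fixed design permits uniform inference at rate $n^{-1/2}$ for most coefficients. Cai and Guo [5] found a barrier of this type for random designs with unknown covariance. With known covariance it can be avoided on average over the design [14]. A related barrier for sup-norm recovery in an adversarial model appears in [8].

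### 2.2. Non-Gaussian model

Moment conditions alone do not justify normal quantiles for arbitrary designs. Take $X=[\mathbf I_n,\dots,\mathbf I_n]$, $p=n^2$, $\beta=0$ and Student $t_5$ errors. The Lasso used in [12] vanishes with probability tending to one, so $\Delta=1$ is an admissible standardized bias bound. The standardized Ridge statistics are the $\varepsilon_i/\sigma$, and with thresholds $p^{-3/2}$ the familywise error rate tends to one. So [12, Proposition 7] needs a further assumption, and we do not use it.

Over the class $SG(\sigma)$ the problem can be solved with only a factor 2 in the sparsity. Let $\emptyset\ne J\subset\{1,\dots,p\}$. Call a family $(w_{S,j})_{|S|\le k,\,j\in J}$ *unbiased* if $w_{S,j}'Xv=v_j$ for all $v$ supported in $S$. Define

$$W_J(k,\alpha)=\min\Big\{\mathbb E\max_{S,j}|w_{S,j}'G|+\sqrt{\log(1/\alpha)}\,\max_{S,j}\|w_{S,j}\|\Big\}, \tag{4}$$

where the minimum is over unbiased families and is $\infty$ if there are none. The expectation resembles the post-selection constant of [2], but here the estimators in the submodels are optimized jointly.

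**Theorem 6.** *Let $X$ be any matrix and $0<\alpha\le1/16$.*

(i) *There is a stepdown procedure for $(H_j)_{j\in J}$, with critical values depending on the remaining hypotheses as in* [17], *such that for all $\beta\in B_s$ and $\varepsilon\in SG(\sigma)$,*

$$\mathbb P\big(\{j\in J:|\beta_j|>C\sigma W_J(2s,\alpha)\}\subset\hat I\subset I_0\big)\ge1-\alpha .$$

(ii) *Let $\hat I\subset J$ be any procedure with $\mathbb P(\hat I\ne\emptyset)\le\alpha$ for $\beta=0$ and all $\varepsilon\in SG(\sigma)$. If $0<a<c\sigma W_J(s,\alpha)$, then $\mathbb P(\hat I=\emptyset)\ge1/2$ for some $\varepsilon\in SG(\sigma)$ and some $\beta\in B_s$ with $\max_{j\in J}|\beta_j|=a$.*

(iii) *Let a test of $H_j$ have level $\alpha$ on $B_s$ for all $\varepsilon\in SG(\sigma)$. If $0<a<c\sigma W_{\{j\}}(s,\alpha)$, its power at $\beta=ae_j$ is at most $1/2$ for some $\varepsilon\in SG(\sigma)$.*

**Remark 7.** Consider stepdown procedures with $p\alpha_1\to0$ and p-values valid on $B_s$ for all errors in $SG(\sigma)$. By (iii), consistency for all such errors requires $|\beta_j|\ge c\sigma W_{\{j\}}(s,\alpha_1)$, even when $I_0=\{j\}$. By (i), applied to each $J=\{j\}$, a Bonferroni procedure is consistent if $|\beta_j|>C\sigma W_{\{j\}}(2s,\alpha_1)$ on $I_0$.

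## 3. An example

The lower bounds in Theorem 6 use dependent errors. For some designs, independent Gaussian errors make the problem much easier.

**Proposition 8.** *Let $\sigma=1$. For every large integer $K$ there are a design with $p\le K^C$ and a level $s\asymp K^5\log^8K$ with the following properties, where $a=1/(16K)$.*

(i) *There is a random $V\in B_s$ with $V_1=-a$ and $XV\in SG(1)$.*

(ii) *In the Gaussian model, $\beta_1$ can be estimated with error $o_P(a)$ as $K\to\infty$, uniformly over $B_{Ks}$.*

*Consequently, Theorem 1 is false with $s^*=Cs^\gamma L^{\gamma'}$ for any $\gamma<6/5$ and any $\gamma'$.*

We do not know the best exponent in $[6/5,5/4]$.

## 4. Appendix

We take $\sigma=1$, and $G$ is independent of all other random vectors. Fix $j$. We say that $m\in\mathbb R^p$ can be *imitated at sparsity $k$* if there are random $\xi,\zeta\in B_k$ with $\xi_j=m_j$, $\zeta_j=0$ and

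$$d_{TV}\big(X\xi+G,\ X(\zeta+m)+G\big)\le\delta .$$

In that case

$$\operatorname{Pow}_j(m_j,\alpha,k)\le\Phi(\|Xm\|-z_\alpha)+\delta. \tag{5}$$

Indeed, if $\psi$ has level $\alpha$, then $y\mapsto\mathbb E\psi(X\zeta+y)$ is a level $\alpha$ test of $N(0,\mathbf I)$. By the Neyman–Pearson lemma its power at $N(Xm,\mathbf I)$ is at most $\Phi(\|Xm\|-z_\alpha)$. This power differs from $\mathbb E\psi(X\xi+G)$ by at most $\delta$.

The first lemma uses, in each coordinate, a Fourier construction of the kind found in [6], [15].

**Lemma 9.** *If $\|X_k\|\le\sqrt n$ for all $k$, then every $m$ can be imitated at sparsity $C(\sqrt{nL}\sum_{k\ne j}|m_k|+L)$.*

*Proof.* Fix a real Schwartz function $g$ whose Fourier transform equals 1 on $[-1,1]$. For $T\ge1$ put $g_T(x)=Tg(Tx)$ and $f=\varphi-g_T*\varphi$, where $\varphi$ is the standard normal density. The transform $\hat f(\omega)=(1-\hat g(\omega/T))e^{-\omega^2/2}$ vanishes on $[-T,T]$. Hence

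$$\|f\|_1\le C(\|\hat f\|_2+\|d\hat f/d\omega\|_2)\le Ce^{-T^2/4}.$$

For $k\ne j$ with $X_k\ne0$, let $\theta=\|X_k\|m_k$, and let $\nu$ be the signed measure with density $g_T(\cdot-\theta)-g_T$. Its positive and negative parts have a common mass $q\le CT|\theta|$. Writing $[x]$ for the unit mass at $x$, draw

$$\|X_k\|\xi_k\sim\frac{[0]+\nu_+}{1+q},\qquad \|X_k\|(\zeta_k+m_k)\sim\frac{[\theta]+\nu_-}{1+q},$$

independently over $k$. Put $\xi_j=m_j$ and $\zeta_j=0$, and set all remaining coordinates to zero.

After convolution with $\varphi$, the two displayed laws differ by $([\theta]-[0])*f/(1+q)$. Replacing one coordinate at a time gives a total variation error of at most $Cpe^{-T^2/4}$, which is at most $\delta/3$ for $T=C\sqrt L$.

Each of $\xi_k,\zeta_k$ is non-zero with probability at most $C\sqrt{nL}|m_k|$. By Chernoff's inequality, each of $\xi,\zeta$ has the stated sparsity except with probability $\delta/3$. Conditioning each vector on this event completes the proof. ∎

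**Lemma 10.** *Let $N=2L+1$. There are $x_1,\dots,x_N,y_1,\dots,y_N\in[-1,1]$ with*

$$\sum_i x_i=\frac1{2L},\qquad\sum_i y_i=0,\qquad\sum_i x_i^q=\sum_i y_i^q\quad(2\le q\le L).$$

*Proof.* Put $g(z)=-(2L)^{-1}\sum_{q=1}^L\sin(q\pi/2)z^q$, and let $P$ be the Taylor polynomial of order $L$ of $e^g$. The absolute values of the coefficients of $g$ sum to at most $1/2$. Hence $|P-1|\le e^{1/2}-1<1$ on the closed unit disc.

The function $z^NP(1/z)/P(z)$ is analytic in the disc, vanishes at 0, and has modulus 1 on the circle. By the maximum principle, $R(z)=P(z)+z^NP(1/z)$ has no zeros in the open disc. Since $R(z)=z^NR(1/z)$, all its $N$ zeros $z_i$ lie on the circle.

Near zero, $\sum_i\log(1-z/z_i)=\log R(z)=g(z)+O(z^{L+1})$. Therefore

$$\sum_i z_i^{-q}=\frac{q\sin(q\pi/2)}{2L}\quad(1\le q\le L).$$

Take $x_i=\operatorname{Re}z_i$ and $y_i=\cos(2\pi i/N)$. The derivative at 0 of the $q$th Chebyshev polynomial is $q\sin(q\pi/2)$. So the identity $\sum f(x_i)-\sum f(y_i)=f'(0)/(2L)$ holds for the Chebyshev polynomials of degree at most $L$, and hence for all polynomials of degree at most $L$. Finally, $\sum y_i=0$. ∎

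Let $\mathcal V(k,r,\kappa)$ be the class of finitely supported random vectors $V\in B_k$ such that

$$\|XV\|\le r,\qquad \mathbb E\exp\big((u'XV)^2/\kappa^2\big)\le2\quad\text{for all unit vectors }u .$$

The next lemma is the main step. The passage from matched moments to total variation is standard (cf. [16]).

**Lemma 11.** *If $V\in\mathcal V(k,r,\kappa)$, then $m=\mathbb EV$ can be imitated at sparsity $CkL^3(1+\sqrt{\kappa r})$.*

*Proof.* Consider the polytope of laws on the support of $V$ under which the $j$th coordinate has mean $m_j$. Its extreme points have at most two atoms. Write the law of $V$ as a mixture of extreme points, and replace $V$ by the mean of a randomly chosen component. By Jensen's inequality the new vector belongs to $\mathcal V(2k,r,\kappa)$. It has mean $m$, and now $V_j=m_j$ surely.

Take $N,x_i,y_i$ from Lemma 10, and put $B=\lceil14LN\sqrt{\kappa r}\,\rceil$ and $\eta=2L/B$. Then $\eta^2N^2\kappa r\le1/49$, and $2kNB$ is at most the stated sparsity. If $2kNB\ge p$, take $\xi=m$ and $\zeta=0$. Otherwise, with independent copies $V^{(b,i)}$ of $V$, set

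$$\xi=\eta\sum_{b=1}^B\sum_{i=1}^Nx_iV^{(b,i)},\qquad \zeta=\eta\sum_{b=1}^B\sum_{i=1}^Ny_iV^{(b,i)} .$$

Both vectors belong to $B_{2kNB}$, with $\xi_j=m_j$ and $\zeta_j=0$.

Let $U_i$ be independent copies of $X(V-m)$, and put $F=\eta\sum_ix_iU_i$ and $H=\eta\sum_iy_iU_i$. Then $X(\xi-m)$ and $X\zeta$ are sums of $B$ independent copies of $F$ and $H$, respectively. Both $F$ and $H$ are centered. By Lemma 10 their cumulants of orders $2,\dots,L$ agree, and therefore so do their moments up to order $L$.

Let $f,h$ be the densities of $F+G$ and $H+G$ with respect to the law of $G$. The Hermite expansion gives

$$\mathbb E(f(G)-h(G))^2=\sum_{q>L}\frac{\|\mathbb EF^{\otimes q}-\mathbb EH^{\otimes q}\|^2}{q!}. \tag{6}$$

For unit $u$ and $q\ge2$, the exponential moment bound gives $\|u'XV\|_{L^q}\le\kappa\sqrt q$. Hence $\|u'F\|_{L^q}\le2\eta N\kappa\sqrt q$. Also $\|F\|\le2\eta Nr$. Conditioning on an independent copy $\tilde F$, we obtain

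$$\frac{\|\mathbb EF^{\otimes q}\|^2}{q!}=\frac{\mathbb E(F'\tilde F)^q}{q!}\le\frac{(4\eta^2N^2\kappa r\sqrt q)^q}{q!}\le\Big(\frac{4e}{49}\Big)^q\le4^{-q}.$$

The same bound holds for $H$. So (6) is at most $\frac43\,4^{-L}$, and $d_{TV}(F+G,H+G)\le2^{-L}$. Replacing the $B\le p$ blocks one at a time costs at most $p2^{-L}\le\delta$. ∎

The following alternative is the minimax argument of Dadush, Garg, Lovett and Nikolov [10].

**Lemma 12.** *Let $\mathcal T\subset\mathbb R^n$ and $\kappa>0$. At least one of the following holds.*

(a) *Some finitely supported random $Z\in\mathcal T$ has $\mathbb E\exp((u'Z)^2/\kappa^2)\le2$ for all unit $u$.*

(b) *For some probability measure $\nu$ on the unit sphere, the even convex function $\Psi(y)=\int\exp((u'y)^2/\kappa^2)\,d\nu(u)$ is at least 2 on $\mathcal T$.*

*Proof.* If (a) fails, the minimax theorem provides a suitable $\nu$ for each finite subset of $\mathcal T$. The conditions $\Psi(y)\ge2$ are weakly closed in $\nu$, and the probability measures on the sphere form a weakly compact set. So one $\nu$ works for all of $\mathcal T$. ∎

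*Proof of Theorems 1 and 2.* Put $r=8\sqrt{sL}$ and $\kappa=\sqrt{32L}$. We use a symmetric convex set $M$, defined as follows:

- in Theorem 1, $M=\{\mathbb EV:V\in\mathcal V(2s,r,\kappa)\}$;
- in Theorem 2(a), $M=\{v:\|v\|_1\le\rho/\sqrt n\}$;
- in Theorem 2(b), $M=\operatorname{conv}\{v\in B_{2s}:\|Xv\|\le r\}$.

In each case every $m\in4M$ can be imitated at sparsity $s^*$. This follows, respectively, from Lemma 11 for $\mathcal V(2s,4r,4\kappa)$, from Lemma 9, and from Lemma 11 for $\mathcal V(2s,4r,8r)$.

*Step 1: the weights.* As in [11], put

$$\omega_j=\sup\{m_j:m\in2M,\ \|Xm\|\le t\}>0,\qquad \Delta(w)=\sup_{m\in M}(e_j-X'w)'m .$$

Clearly $\omega_j\le t\|w\|+2\Delta(w)$ for every $w$. If $\omega_j=\infty$, take $w_j=0$ and $\Delta_j=\infty$.

Otherwise, separate the convex set $\{(Xm,m_j):m\in2M\}$ from the disjoint open convex set $\{(y,z):\|y\|<t,\ z>\omega_j\}$. This gives $(w,\lambda)\ne0$ with $\lambda\ge0$ and

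$$\lambda m_j-w'Xm\le\lambda\omega_j-t\|w\|\quad(m\in2M).$$

Taking $m=0$ excludes $\lambda=0$, so we may assume $\lambda=1$. With $w_j=w$ and $\Delta_j=\Delta(w)$ we get $a_j=\omega_j$, and this choice minimizes $a_j$.

*Step 2: part* (ii). Choose $m\in2M$ with $\|Xm\|\le t$ and $m_j\ge a/2$. Then $am/m_j\in4M$, so (5) gives

$$\operatorname{Pow}_j(a,\alpha,s^*)\le\Phi(ta/m_j-z_\alpha)+\delta .$$

Now let $m_j\to a_j$.

*Step 3: condition* (A). In Theorem 2(a) it follows from the assumption on $\tilde\beta$. For the other cases, let $\varepsilon\in SG(1)$ and let $P$ be an orthogonal projection. Then

$$\mathbb Ee^{\|P\varepsilon\|^2/4}=\mathbb Ee^{G'P\varepsilon/\sqrt2}\le\mathbb Ee^{\|PG\|^2/4}=2^{\operatorname{rank}(P)/2}. \tag{7}$$

Let $P_S$ project onto the span of the columns in $S$, and put $\mathcal K_0=\{y:\max_{|S|\le2s}\|P_Sy\|<r/2\}$. By (7),

$$\mathbb P(\varepsilon\notin\mathcal K_0)\le p^{2s}2^se^{-4sL}\le\delta/2 .$$

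In Theorem 2(b), the vector $v=\tilde\beta-\beta\in B_{2s}$ satisfies $\|Xv\|^2\le2\varepsilon'Xv$. So $\|Xv\|\le r$ when $\varepsilon\in\mathcal K_0$, which gives (A).

For Theorem 1, apply Lemma 12 to

$$\mathcal T_j=\{Xv:v\in B_{2s},\ \|Xv\|\le r,\ (e_j-X'w_j)'v>\Delta_j\}.$$

Alternative (a) would give $\mathbb EV\in M$ with $(e_j-X'w_j)'\mathbb EV>\Delta_j$, which is impossible. So there is a function $\Psi_j$ as in (b). By Jensen's inequality and (7),

$$\mathbb E\Psi_j(2\varepsilon)^{2L}\le\sup_{\|u\|=1}\mathbb Ee^{(u'\varepsilon)^2/4}\le\sqrt2 .$$

Hence the open symmetric convex set

$$\mathcal K=\mathcal K_0\cap\{y:\Psi_j(2y)<2\text{ for all }j\}$$

satisfies $\mathbb P(\varepsilon\notin\mathcal K)\le\delta/2+\sqrt2\,p\,2^{-2L}\le\delta$.

Enumerate a countable dense subset of $B_s$. Let $\tilde\beta$ be its first element $b$ with $Y-Xb\in\mathcal K$, and let $\tilde\beta=0$ if there is none. If $\varepsilon\in\mathcal K$, such an element exists, and $v=\tilde\beta-\beta\in B_{2s}$ satisfies $Xv/2\in\mathcal K$. Thus $\|Xv\|\le r$ and $\Psi_j(\pm Xv)<2$ for all $j$. It follows that $\pm Xv\notin\mathcal T_j$, which proves (A).

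*Step 4: part* (i). On the event in (A), formula (2) gives

$$Z_j\le\frac{|w_j'\varepsilon|}{\|w_j\|}\ \text{ if }\beta_j=0,\qquad Z_j\ge t+\operatorname{sgn}(\beta_j)\frac{w_j'\varepsilon}{\|w_j\|}\ \text{ if }|\beta_j|>a_j. \tag{8}$$

If $w_j=0$, then $Z_j=0$ in the first case and $Z_j=\infty$ in the second. Part (i) follows. ∎

*Proof of Corollary 4.* For large $p$ we have $s^*<k$. The first false rejection, if there is one, therefore occurs within $k$ steps and has a p-value at most $\alpha_k$.

In (i), by (8), this has probability at most $p\alpha_k+\delta$. Again by (8), every $j$ with $|\beta_j|>a_j$ has $\pi_j\le\bar\pi_j\le\alpha_1$, except with total probability $s(\alpha_1/2)^{\eta^2}+\delta\to0$. All such indices are rejected.

In (ii), making $k$ or more rejections forces a false one, and so has probability at most $p\alpha_k$. Otherwise $j\in\hat I$ requires a p-value at most $\alpha_k$. By Theorem 1(ii), the infimum over $\beta$ of the probability of the latter event is at most $\Phi((1-\eta)t-z_{\alpha_k})+\delta$. This tends to zero, because $(1-\eta)t\sim(1-\eta^2)z_{\alpha_k}$. ∎

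*Proof of Corollary 5.* Call $j$ *good* if $X_j=\sum_{k\ne j}b_kX_k$ with $\sum|b_k|\le\sqrt{2n}$. For every other $j$, separation gives $u_j$ with $u_j'X_j=1$ and $|u_j'X_k|\le(2n)^{-1/2}$ for $k\ne j$.

Suppose $N\ge1$ indices are not good. The $N\times N$ matrix $A=(u_j'X_k)$ on these indices has rank at most $n$. Hence

$$N^2=(\operatorname{tr}A)^2\le n\|A\|_F^2\le nN+N(N-1)/2,$$

and so $N<2n$.

For a good $j$, take $m=a(e_j-\sum_{k\ne j}b_ke_k)$. Then $Xm=0$. By Lemma 9, $m$ can be imitated at sparsity $C(an\sqrt L+L)\le s$. Now apply (5). ∎

*Proof of Theorem 6.* Put $t=\sqrt{\log(1/\alpha)}$.

(i) We use Talagrand's comparison theorem ([18], [20, Section 8.6]). For a finite set $\mathcal W\subset\mathbb R^n$, $\varepsilon\in SG(1)$ and $u>0$, with probability at least $1-2e^{-u^2}$,

$$\max_{w\in\mathcal W}|w'\varepsilon|\le C\Big(\mathbb E\max_{w\in\mathcal W}|w'G|+u\max_{w\in\mathcal W}\|w\|\Big). \tag{9}$$

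If $W_J(2s,\alpha)=\infty$, reject nothing. Otherwise take a minimizing family in (4), and set

$$N_j(y)=\max_{|S|\le2s}|w_{S,j}'y|,\qquad R_j=\inf\{N_j(Y-Xb):b\in B_s,\ b_j=0\}.$$

Under $H_j$ we have $R_j\le N_j(\varepsilon)$. By unbiasedness, $R_j\ge|\beta_j|-N_j(\varepsilon)$ always holds.

For $A\subset J$, let $c(A)$ be the right-hand side of (9) for the vectors $w_{S,j}$ with $j\in A$, and with $u=\sqrt2\,t$. Start with $A=J$. While $\max_{j\in A}R_j>c(A)$, reject a maximizing index and remove it from $A$.

With probability at least $1-4\alpha^2\ge1-\alpha$, the bound $\max_{j\in A}N_j(\varepsilon)\le c(A)$ holds for both $A=J\setminus I_0$ and $A=J$. Since $c(\cdot)$ is monotone, the first bound excludes a first false rejection. The second shows that the procedure cannot stop while an index with $|\beta_j|>2c(J)$ remains.

(ii) Let $0<a_0<W_J(s,\alpha)/3$. Apply Lemma 12 with $\kappa=2$ to

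$$\mathcal T=\{Xv+y:v\in B_s,\ \max_{j\in J}|v_j|=a_0,\ \|y\|\le t\}.$$

Suppose (b) holds, and let $N$ be the Minkowski functional of the open symmetric convex set $\{\Psi<2\}+\{\|y\|\le t\}$. This set contains no $Xv$ with $v\in B_s$ and $\max_J|v_j|=a_0$. By homogeneity, $\max_J|v_j|\le a_0N(Xv)$ on $B_s$. The Hahn–Banach theorem then gives an unbiased family with $|w_{S,j}'y|\le a_0N(y)$ for all $y$.

We have $N(y)\le\|y\|/t$. Convexity, together with $\Psi\ge\Psi(0)=1$, gives $\Psi(y/\Psi(y))<2$, so also $N(y)\le\Psi(y)$. Since $\mathbb E\Psi(G)=\sqrt2$, we get $W_J(s,\alpha)\le(\sqrt2+1)a_0$, a contradiction.

Hence (a) holds for some random $Z=XV+y$. Then $\|\mathbb EZ\|\le2$, and $U=Z-\mathbb EZ\in SG(C_1)$ for an absolute constant $C_1$. We can write $XV=U+R$ with $\|R\|\le t+2\le3t$. Put $\gamma=\min(1/7,1/(\sqrt2C_1))$ and $a=\gamma a_0$, and compare the observations

$$\gamma U+G/\sqrt2\qquad\text{and}\qquad\gamma XV+G/\sqrt2 .$$

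The first has $\beta=0$ and errors in $SG(1)$. The second is a mixture over $\beta=\gamma V$, also with errors in $SG(1)$.

By joint convexity, the Kullback–Leibler divergence between their laws is at most $9\gamma^2t^2<t^2/4$ in either direction. An event of probability at most $\alpha$ under one law and more than $1/2$ under the other would force a divergence of at least $t^2/2-\log2\ge t^2/4$. Applying this to $\{\hat I\ne\emptyset\}$ proves (ii), with $c=\gamma/3$.

(iii) Take $J=\{j\}$ above. Multiplying $(V,y,Z)$ by the sign of $V_j$ before centering, we may assume $V_j=a_0$. Compare

$$X(ae_j-\gamma V)+G/\sqrt2\qquad\text{and}\qquad aX_j-\gamma U+G/\sqrt2 .$$

The first is a mixture of laws satisfying $H_j$ on $B_s$. The second has $\beta=ae_j$ and errors in $SG(1)$. The same divergence bound applies. ∎

*Proof of Proposition 8.* Put $\ell=\log K$ and

$$Q=16K,\quad d=\lceil K\ell\rceil,\quad N=\lceil K^4\ell^6\rceil,\quad h=\lceil3\log_2K\rceil,\quad s=4dhN .$$

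*The design.* Besides $\beta_1$, the coefficients form $dQ$ blocks indexed by $x$. Block $x$ consists of a scalar $b_x$, vectors $c_{x,q,l}\in\mathbb R^q$ for $q\in\{2,4,\dots,2^h\}$ and $l\le N$, and a vector $z_x\in\mathbb R^{hN}$. The *ordinary* rows of $X$ have means

$$\beta_1+b_x\qquad\text{and}\qquad c_{x,q,l}-(b_x/q)\mathbf 1 .$$

The remaining rows are $\Lambda H$, where $\Lambda$ is large and $H\beta$ lists the quantities

$$\mathbf 1'c_{x,q,l}-b_x\qquad\text{and}\qquad z_x-A(b_x,c_x).$$

Here $c_x$ collects the $c_{x,q,l}$, and $A$ is a Cauchy matrix, so all its square submatrices are non-singular. If a vector has $i\ge1$ non-zero entries, its image under $A$ has at most $i-1$ zeros. Thus, when $H\beta=0$, every non-zero block has more than $hN$ non-zero entries.

(i) Divide the blocks into $d$ groups of size $Q$, and choose one block uniformly from each group. In a chosen block put $b_x=1$, take independent uniformly chosen basis vectors $c_{x,q,l}$, and put $z_x=A(b_x,c_x)$. Set the other blocks to zero and let $V_1=-1/Q$. Then $V\in B_s$ and $HV=0$.

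The non-zero pieces of $XV$ are centered random basis vectors on disjoint sets of rows. Apply Hoeffding's lemma first to the $c_{x,q,l}$, given the chosen blocks, and then to the choice of blocks. This gives $XV\in SG(1)$.

(ii) First suppose $H\beta=0$ and $\beta\in B_{2Ks}$. Let block $x$ have $Nk_x$ non-zero entries. Then $\sum_xk_x\le8Kdh$, and at most $8Kd=dQ/2$ blocks are non-zero.

Flag $x$ if, for some $q$, the sum of squares of the $Nq$ ordinary observations of $(c_{x,q,l})_{l\le N}$ exceeds $Nq+C\sqrt{Nq\ell}$. Chi-square tail bounds and a union bound show that, with probability tending to one, no zero block is flagged and every unflagged block satisfies

$$\sum_{l\le N}\|c_{x,q,l}-(b_x/q)\mathbf 1\|^2\le C\sqrt{Nq\ell}\quad\text{for all }q. \tag{10}$$

For an unflagged non-zero block, take a power of two $q\in[4k_x,8k_x)$. This is allowed, since $k_x\ge1$ and $32Kdh\le2^h$ for large $K$. For at least half of the indices $l$, the vector $c_{x,q,l}$ has at most $q/2$ non-zero entries. Each such $l$ contributes $\|c_{x,q,l}\|^2-b_x^2/q\ge b_x^2/q$ to (10). Hence

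$$|b_x|\le Cq^{3/4}(\ell/N)^{1/4}\le Ck_x(\ell/N)^{1/4}.$$

Estimate $\beta_1$ by averaging the observations of $\beta_1+b_x$ over the unflagged blocks. There are at least $dQ/2$ of them, and their errors are independent of the flags. The estimation error is at most

$$CKh(\ell/N)^{1/4}/Q+O_P\big((dQ)^{-1/2}\big)=o_P(1/Q).$$

For general $\beta\in B_{Ks}$, fit $\bar\beta\in B_{Ks}$ by least squares to the rows $\Lambda H$ alone. For fixed $K$ we have $\|H(\beta-\bar\beta)\|=O_P(1/\Lambda)$, uniformly in $\beta$. There are finitely many supports, so $\beta-\bar\beta$ lies within $O_P(1/\Lambda)$ of $\ker H\cap B_{2Ks}$.

Apply the previous estimator to the ordinary rows of $Y-X\bar\beta$, and add $\bar\beta_1$. The errors in those rows are independent of $\bar\beta$. If $\Lambda$ is large enough in terms of $K$, the perturbation is negligible both in total variation and in the first coordinate. This proves (ii).

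Finally, suppose Theorem 1 held with an exponent $\gamma<6/5$. Apply it with $t=10$ and $\delta=0.1$, so that $s^*\le Ks$ for large $K$. By (A) and (2), $|T_1-\beta_1|\le a_1/2$ with probability greater than $1/2$, for all $\beta\in B_s$ and $\varepsilon\in SG(1)$.

The observation $XV$ arises both from $\beta=0$ with errors $XV$ and from $\beta=V$ with zero errors. Therefore $a_1\ge a$. Theorem 1(ii) then gives $\operatorname{Pow}_1(a,\alpha,Ks)\le\Phi(10-z_\alpha)+0.1<1/2$ for a small fixed $\alpha$. This contradicts (ii). ∎

## References

[1] T. B. Armstrong, M. Kolesár and S. Kwon, *Bias-aware inference in regularized regression models*, arXiv:2012.14823.

[2] R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao, *Valid post-selection inference*, Ann. Statist. 41 (2013), 802–837.

[3] P. Bühlmann, *Statistical significance in high-dimensional linear models*, Bernoulli 19 (2013), 1212–1242.

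[4] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*, Springer, 2011.

[5] T. T. Cai and Z. Guo, *Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity*, Ann. Statist. 45 (2017), 615–646.

[6] T. T. Cai and J. Jin, *Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing*, Ann. Statist. 38 (2010), 100–145.

[7] T. T. Cai and M. G. Low, *Minimax estimation of linear functionals over nonconvex parameter spaces*, Ann. Statist. 32 (2004), 552–576.

[8] Z. Chen, J. Li, K. Tian and Y. Zhu, *Separating oblivious and adaptive models of variable selection*, arXiv:2602.16568.

[9] O. Collier, L. Comminges and A. B. Tsybakov, *Minimax estimation of linear and quadratic functionals on sparsity classes*, Ann. Statist. 45 (2017), 923–958.

[10] D. Dadush, S. Garg, S. Lovett and A. Nikolov, *Towards a constructive version of Banaszczyk's vector balancing theorem*, Theory Comput. 15 (2019), no. 15.

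[11] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist. 22 (1994), 238–270.

[12] K. Furmańczyk, *Variable selection using stepdown procedures in high-dimensional linear models*, Appl. Math. (Warsaw) 43 (2016), 157–172.

[13] A. Javanmard and A. Montanari, *Confidence intervals and hypothesis testing for high-dimensional regression*, J. Mach. Learn. Res. 15 (2014), 2869–2909.

[14] A. Javanmard and A. Montanari, *Debiasing the Lasso: optimal sample size for Gaussian designs*, Ann. Statist. 46 (2018), 2593–2622.

[15] S. Kotekal and C. Gao, *Optimal estimation of the null distribution in large-scale inference*, IEEE Trans. Inform. Theory 71 (2025).

[16] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[17] J. P. Romano and M. Wolf, *Exact and approximate stepdown methods for multiple hypothesis testing*, J. Amer. Statist. Assoc. 100 (2005), 94–108.

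[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[19] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure, *On asymptotically optimal confidence regions and tests for high-dimensional models*, Ann. Statist. 42 (2014), 1166–1202.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[21] J. Xie and D. Huang, *Minimax and adaptive estimation of general linear functionals under sparsity*, arXiv:2509.25595.

[22] C.-H. Zhang and S. S. Zhang, *Confidence intervals for low dimensional parameters in high dimensional linear models*, J. Roy. Statist. Soc. Ser. B 76 (2014), 217–242.
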